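# Element-wise false discovery control for matrix-valued predictors without the Kronecker condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Row and column tests can locate an active block of a matrix predictor when no single element is detectable. Reporting the block controls the element-wise false discovery rate (FDR) if the active set is assumed to be a submatrix. We ask how much of this power survives without that assumption. We construct multi-fold mirror statistics that bound the proportion of inactive elements in any proposed set, and use them to control the FDR in finite samples for every link function and activity pattern. We then find the optimal power. Suppose a block has $N$ coefficients drawn from a distribution $F$, each with squared signal-to-noise ratio of order $N^{-\omega}$. Away from the jump points, the best limiting power at level $\gamma$ is $\min\{1,\gamma/\lambda_m(F)\}$, where $m=\lfloor 1/(2\omega)\rfloor$ and $\lambda_m(F)$ is the Christoffel function of $F$ at zero. The FDR level therefore determines the exponent of the required signal strength. Dropping the assumption is asymptotically free for matrix signals of bounded rank, but costs a polynomial factor for tensors, even with constant coefficients.

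**Keywords:** Mirror statistics, Christoffel function, variable selection, dimension folding

## 1 Introduction

In matrix-valued data, such as recordings from many electrodes at many times, the signal is often spread thinly over a block of rows and columns. Pooling can find such a block long before any one element stands out. Yan, Zhang & Zhao (2026) use this idea in the model

$$Y=f(\mathbf X,\epsilon),\tag{1}$$

where $\mathbf X\in\mathbb R^{p\times q}$ is matrix normal, $\epsilon$ is independent noise and $f$ is unknown. They select rows at FDR level $a$ and columns at level $b$, and report the product of the two sets. They bound its asymptotic element-wise FDR by $a+b-ab$, provided that the active elements themselves form a product set. We call this the *Kronecker condition*.

The condition cannot simply be omitted. If only the diagonal of a $k\times k$ block is active, perfect row and column selection has false discovery proportion $1-1/k$. Yan et al. observe that their statistics cannot estimate this part of the error, and suggest a second stage of vector-based selection. When the elements are individually undetectable, testing them one by one forfeits the gain from pooling.

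This raises our question. *Suppose the active set really is a block, but FDR control is required whether or not it is. How weak can the signal be before the block can no longer be reported?*

**Weak effects and null proportions.** Sharp results on submatrix selection and detection take the block form as part of the model (Butucea et al. 2015, Goswami & Mukherjee 2026). Procedures justified by the null distribution alone (Benjamini & Hochberg 1995, Goeman & Solari 2011, Lei & Fithian 2018) make no such assumption, but have trivial power in our regime (Remark 3.7).

The closest work estimates the number of nonzero means among $N$ Gaussian observations (Cai et al. 2007, Jin 2008). When a fixed fraction of the means is at stake, the minimax squared separation per coordinate has order $1/\log N$ (Carpentier & Verzelen 2019). Carpentier & Verzelen (2021) study the linear regression version. Brennan et al. (2020) bound the proportion of positive effects, with accuracy expressed through an implicit Kolmogorov distance. They evaluate it for two-point mixtures and obtain the sharp squared signal order $N^{-1/2}$. That is the first in the sequence of thresholds found here.

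Several of our tools are established. Products across data splits underlie mirror statistics (Dai et al. 2023), and checking a fit on fresh data underlies honest confidence sets (Robins & van der Vaart 2006). Our lower bound uses moment matching (Lepski et al. 1999, Wu & Yang 2020) and the maximal-mass property of the Christoffel function (Akhiezer 1965). Wang et al. (2026) use related Hankel positivity arguments for confidence intervals in the two-groups model.

**Contributions.**

- We turn any selection rule into one that controls the element-wise FDR in finite samples, with no condition on $f$ or on the active set (Section 3.1).
- We find the exact limiting power of the best such rule for a general coefficient distribution. One procedure attains it without knowing the distribution or the signal strength. Polynomially small signals always suffice at a fixed level, in contrast with the logarithmic minimax rate (Section 3.2).
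- For a $k\times k$ signal of rank $r$, we show that the critical squared signal-to-noise ratio is $r/k$, up to subpolynomial factors. For bounded rank, this is the order needed just to locate the block (Section 3.3).

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\phi$ for the standard normal density. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Elements of an array are indexed by $e$. Constants $C$ may change between lines. Proofs are in the Supplement.

## 2 Problem setup

We observe $n$ independent copies of $(Y,\mathbf X)$. Here $\mathbf X$ is a matrix or tensor with $\mathbf x=\mathrm{vec}(\mathbf X)\sim N(\mathbf 0,\boldsymbol\Sigma)$. The matrix normal case is $\boldsymbol\Sigma=\mathbf V\otimes\mathbf U$. We take $\boldsymbol\Sigma$ positive definite and, except in Remark 3.3, known.

Element $e$ is *inactive* if $Y\perp\!\!\!\perp X_e\mid\mathbf X_{-e}$. For a set $S$, let $\mathrm{FDP}(S)$ be the fraction of its elements that are inactive, with $\mathrm{FDP}(\emptyset)=0$.

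**Definition 2.1.** A possibly randomized selection rule $\widehat S$ is *valid* at level $\gamma\in(0,1)$ if $\mathrm E[\mathrm{FDP}(\widehat S)]\le\gamma$ for every conditional distribution of $Y$ given $\mathbf X$.

Fix a measurable $h:\mathbb R\to[-1,1]$, such as the sign function. Define

$$\mathbf G=h(Y)\boldsymbol\Sigma^{-1}\mathbf x,\qquad \boldsymbol\Theta=\mathrm E[\mathbf G],\qquad \kappa=\|\boldsymbol\Sigma^{-1}\|.$$

We reshape $\mathbf G$ and $\boldsymbol\Theta$ like $\mathbf X$ when convenient.

**Lemma 2.2.**

1. *If $e$ is inactive, then $\Theta_e=0$.*
2. *For a unit vector $\mathbf u$, $\mathrm{Var}\langle\mathbf u,\mathbf G\rangle\le\kappa$ and $\mathrm E\exp(t\langle\mathbf u,\mathbf G-\boldsymbol\Theta\rangle)\le\exp(2\kappa t^2)$ for all real $t$.*
3. *If $Y\perp\!\!\!\perp\mathbf X\mid\mathbf A^T\mathbf X\mathbf B$, then $\mathrm{rank}(\boldsymbol\Theta)\le\mathrm{rank}(\mathbf A)\wedge\mathrm{rank}(\mathbf B)$.*

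By part 3, dimension folding produces low-rank signals. For unstructured signals, the relevant quantity is the following.

**Definition 2.3.** The Christoffel function of a distribution $F$ at zero is

$$\lambda_m(F)=\inf\Big\{\int P^2\,dF:\ P\text{ a real polynomial},\ \deg P\le m,\ P(0)=1\Big\}.$$

Thus $\lambda_0=1$ and $\lambda_1=\mathrm{Var}_F(\theta)/\mathrm E_F[\theta^2]$. If $F$ is supported in $[-C_0,C_0]$, the polynomials $(1-t^2/C_0^2)^j$ show that $\lambda_m(F)$ decreases to $F(\{0\})$.

## 3 Multiple testing using multi-fold mirror statistics

### 3.1 Element-wise testing in finite samples

Let $S$ be a nonempty proposed set. A *certificate* of degree $m$ is an array of real numbers $(c_{es}:e\in S,\ 1\le s\le m)$. Put

$$P_e(t)=\prod_{s=1}^m(1-c_{es}t),\qquad Q=\frac1{|S|}\sum_{e\in S}P_e(\Theta_e)^2.$$

Each inactive element contributes exactly one to the sum, so $\mathrm{FDP}(S)\le Q$.

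To estimate $Q$, take $2m$ disjoint folds of $\ell$ observations each. Let $\widehat{\boldsymbol\Theta}^{(s)}$ be the average of $\mathbf G$ over fold $s$. The multi-fold mirror statistic is

$$T=\frac1{|S|}\sum_{e\in S}\prod_{s=1}^m\big(1-c_{es}\widehat\Theta_e^{(s)}\big)\big(1-c_{es}\widehat\Theta_e^{(m+s)}\big).$$

For $\alpha\in(0,1)$ and $v=\kappa/\ell$, define

$$R_e(t)=\prod_{s=1}^m\{(1-c_{es}t)^2+vc_{es}^2\},\qquad D_e=0\vee\sup_{t\in\mathbb R}\{R_e(t)^2-(1+\alpha^3)P_e(t)^4\}.$$

The polynomial being maximized is either constant or has even degree and negative leading coefficient. Hence $D_e$ is finite and computable. Our bound is

$$\widehat\pi=\frac{T+\rho}{1-\alpha},\qquad \rho=\frac1{|S|}\Big(\frac1\alpha\sum_{e\in S}D_e\Big)^{1/2}.\tag{2}$$

**Theorem 3.1.** *Let $S$ and the certificate be independent of the folds. For every conditional distribution of $Y$, with probability at least $1-\alpha$,*

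$$\mathrm{FDP}(S)\le Q\le\widehat\pi\le\frac{(1+\alpha)Q+2\rho}{1-\alpha}.$$

> **Algorithm 1: Element-wise testing without the Kronecker condition**
>
> 1. Split the sample into $\mathcal D_0,\mathcal D_1,\mathcal D_2$. Compute a proposal $S$ from $\mathcal D_0$ by any rule, and stop if it is empty.
> 2. Using $\mathcal D_0$ and $\mathcal D_1$, choose $J$ certificates and $\alpha>0$ with $\gamma'=\gamma-J\alpha>0$.
> 3. Compute (2) on $\mathcal D_2$ for each certificate, with $\ell=\lfloor|\mathcal D_2|/(2m)\rfloor$. Let $\bar\pi$ be the minimum of these bounds and one.
> 4. Report $S$ with probability $\gamma'/(\bar\pi\vee\gamma')$. Otherwise report nothing.

**Corollary 3.2.** *Algorithm 1 is valid at level $\gamma$. So is the version that reports $S$ only when $\bar\pi\le\gamma'$.*

The *default* version uses three equal parts, $J=\lceil\log(2+|S|)\rceil$ and $\alpha=\gamma/(2J^2)$. From the two halves of $\mathcal D_1$ it computes

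$$\widehat\sigma^2=\frac1{|S|}\sum_{e\in S}\widehat\Theta_e'\widehat\Theta_e''.$$

Fix an enumeration of all nonempty finite sequences $(b_1,\dots,b_m)$ of nonzero rationals. The first $J$ sequences give the certificates $c_{es}=b_s/\widehat\sigma$. If $\widehat\sigma^2\le0$ or a required fold is empty, the corresponding bound is set to one.

**Remark 3.3.** The covariance may be estimated. Suppose a symmetric matrix $\widehat{\mathbf K}$ computed from $\mathcal D_0$ satisfies $\|\boldsymbol\Sigma^{1/2}\widehat{\mathbf K}\boldsymbol\Sigma^{1/2}-\mathbf I\|\le\eta\le1/2$ with probability at least $1-\alpha_0$. Replace $\boldsymbol\Sigma^{-1}$ by $\widehat{\mathbf K}$, set $\kappa=2\|\widehat{\mathbf K}\|$ and $\gamma'=\gamma-J\alpha-\alpha_0>0$, and add

$$2\eta\,(\kappa/|S|)^{1/2}\max_{e}\sum_s|c_{es}|\tag{3}$$

to $\widehat\pi$. The procedure remains valid. In the matrix normal model with $p\asymp q$ and a known bound on the condition numbers, one can take $\eta=O(n^{-1/2})$ with $\alpha_0$ exponentially small in $p$. Theorem 3.4 below is then unchanged.

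### 3.2 Optimal power

Throughout this subsection $n\to\infty$. A typical effect has size $\beta$, so $n\beta^2$ is the squared signal-to-noise ratio of one element. We first treat a fixed sequence of proposals.

**Theorem 3.4.** *Let $\kappa$ be bounded and $N=|S|\to\infty$. Suppose $n\beta^2\ge N^{-\omega+o(1)}$, where $\omega>0$ and $2m\omega<1$. Suppose also that*

$$\frac1N\sum_{e\in S}(\Theta_e/\beta)^j\to\int t^j\,dF(t),\qquad j=1,\dots,2m,$$

*where these moments are finite. Then the default procedure satisfies $\bar\pi\le\lambda_m(F)+o_P(1)$.*

This holds for any link function. It cannot be improved even in the linear model

$$Y=\beta\sum_{e\in\mathcal B}\theta_eX_e+\epsilon,\qquad\epsilon\sim N(0,1).\tag{4}$$

From now on, $F$ is a fixed compactly supported distribution with $F(\{0\})=0$. Probabilities in model (4) include the draw of the coefficients.

**Theorem 3.5.** *Let $\|\boldsymbol\Sigma\|$ be bounded. Partition $\mathcal B$ into $K\le n$ groups of at most $L$ elements each. Let $\theta_e$ be constant on groups, with group values drawn independently from $F$. Suppose*

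$$K\to\infty,\qquad K(nL\beta^2)^{2m+2}\to0,\qquad\lambda_m(F)>0.$$

*Then every rule valid at level $\gamma$, even one designed with knowledge of $\mathcal B$, $\beta$ and $F$, satisfies*

$$\limsup\Pr(\widehat S\ne\emptyset)\le\gamma/\lambda_m(F).$$

*If $L=1$, consider any upper confidence bound for $\mathrm{FDP}(\mathcal B)$ with coverage $1-\alpha$ under all links. For each $\varepsilon>0$, it exceeds $\lambda_m(F)-\varepsilon$ with probability at least $1-\alpha-o(1)$.*

We can now answer the question in the introduction. Let $\mathbf X$ be a $p\times\dots\times p$ array of fixed order $M\ge2$, with $\boldsymbol\Sigma=\mathbf I$ and $h=\mathrm{sign}$. A slice fixes one index, so the slices of a matrix are its rows and columns. The *slice rule* averages $\mathbf G$ over $\mathcal D_0$ and keeps each slice whose sum exceeds

$$t_0=4\{p^{M-1}\log p/|\mathcal D_0|\}^{1/2}$$

in absolute value. It proposes the product of the retained index sets. Power means the expected fraction of $\mathcal B$ that is reported.

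**Theorem 3.6.** *In model (4), let $\mathcal B$ be an unknown $k\times\dots\times k$ product set, with $k\to\infty$, $p=k^{1+o(1)}$ and $N=k^M\le n$. Let the $\theta_e$ be independent draws from $F$, whose mean is nonzero. Suppose*

$$n\beta^2=N^{-\omega+o(1)},\qquad 0<\omega<1-1/M.$$

1. *The slice rule recovers $\mathcal B$ with probability tending to one. Its FDR is at most $2M/p$ under every link that satisfies the Kronecker condition.*
2. *If $1/(2\omega)$ is not an integer, the largest limiting power among rules valid at level $\gamma$ is*

$$1\wedge\frac{\gamma}{\lambda_m(F)},\qquad m=\Big\lfloor\frac1{2\omega}\Big\rfloor,\tag{5}$$

*with $\gamma/0=\infty$. The default Algorithm 1, applied to the slice rule, attains it.*

Let $m^*=\min\{m:\lambda_m(F)\le\gamma\}$. Full power is attainable when $\omega<1/(2m^*)$ and impossible when $\omega>1/(2m^*)$. In the latter case every valid rule must report nothing with nonvanishing probability, which explains the form of step 4.

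The exponent $1-1/M$ in part 1 is also sharp when $p\ge2k$. Moving one active slice to an inactive position has Kullback–Leibler divergence $O(n\beta^2k^{M-1})$. If this stays bounded, Assouad's lemma applied to $k$ pairs of slices forces errors on a nonvanishing fraction of them. In terms of the required $n\beta^2$, the Kronecker condition is therefore worth the factor

$$N^{\,1-1/M-1/(2m^*)+o(1)}.\tag{6}$$

The limiting exponent is zero exactly when $M=2$ and $\mathrm{Var}_F(\theta)\le\gamma\,\mathrm E_F[\theta^2]$.

**Remark 3.7.** Algorithm 1 uses unbiasedness at the active elements as well as the inactive ones. Some information about the alternatives is necessary. Consider $N$ independent scores $z_e\sim N(\mu\theta_e,1)$ with bounded $\theta_e$ and $\mu\sqrt{\log N}\to0$. With probability tending to one they all lie in $|z|\le2\sqrt{\log N}$, where each density is $(1+o(1))\phi$. Replacing each density outside this interval by a multiple of $\phi$ changes the joint law by $o(1)$. The result is a two-groups model in which all posterior null probabilities tend to one. A rule that controls the FDR for arbitrary alternative densities thus makes a discovery with probability at most $\gamma+o(1)$.

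### 3.3 Low-rank signals

When $\boldsymbol\Theta$ has low rank, the rest of the matrix predicts each element. We can then place the root of $P_e$ near $\Theta_e$, and degree one is enough.

Let $S$ be a $k_1\times k_2$ submatrix, let $k=k_1\wedge k_2$, and take $|\mathcal D_1|=|\mathcal D_2|=n'\ge2$. Average the submatrix $\mathbf G_S$ over $\mathcal D_1$. Form $\mathbf W$ by keeping the singular values that exceed $\tau=10\{\kappa(k_1+k_2)/n'\}^{1/2}$. For a cutoff $\beta_0>0$, set $c_{e1}=1/W_e$ if $|W_e|\ge\beta_0$, and $c_{e1}=0$ otherwise.

**Theorem 3.8.** *If $\mathrm{rank}(\boldsymbol\Theta_S)\le r$ and $\alpha\le1/2$, then with probability at least $1-\alpha-e^{-k}$,*

$$\mathrm{FDP}(S)\le\widehat\pi\le\frac{1+\alpha}{1-\alpha}\cdot\frac{\#\{e\in S:|\Theta_e|<2\beta_0\}}{|S|}+\frac{C\kappa(r+\alpha^{-2})}{n'\beta_0^2k},$$

*where $C$ is an absolute constant.*

Suppose that $\kappa$ is bounded, $k\to\infty$, active elements satisfy $|\Theta_e|\ge\beta$, and $n\beta^2k/r\to\infty$. Take $\beta_0=\beta/2$, and let $n'/n$ and $\alpha$ tend to zero slowly. Then $\widehat\pi-\mathrm{FDP}(S)\to0$ in probability. Any proposal whose FDP is below $\gamma$ by a fixed margin is reported with probability tending to one, and it may be computed from $n-o(n)$ observations.

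For bounded $r$, the condition $n\beta^2k\to\infty$ is already necessary to locate a $k\times k$ block. In this sense, removing the Kronecker condition is free under dimension folding. The rank assumption affects only power, since Corollary 3.2 does not use it. The next result shows that the dependence on rank is sharp in the exponent.

**Corollary 3.9.** *For each $\varepsilon>0$ there is $\gamma_0>0$ with the following property. Let $\|\boldsymbol\Sigma\|$ be bounded, $k\to\infty$, $k^2\le n$, $1\le r\le k$ and $n\beta^2\le k^{-\varepsilon}r/k$. There is a distribution on $k\times k$ coefficient matrices in (4), of rank at most $r$ and with entries in $[1,2]$, under which every valid rule has power at most $\gamma/\gamma_0+o(1)$.*

## 4 Examples

**Constant coefficients.** This is Model 1 of Yan et al. (2026). Here $\lambda_1=0$, so $m^*=1$ at every level. For matrices, locating the block and validly reporting it have the same critical order $n\beta^2=k^{-1}$. For three-way tensors the two orders are $k^{-2}$ and $k^{-3/2}$. Strictly between these exponents the block can be recovered exactly, yet no valid rule has limiting power above $\gamma$.

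**Uniform coefficients.** Let $F$ be uniform on $(0,1)$. Its orthonormal polynomials are shifted Legendre polynomials, and the $j$th has squared value $2j+1$ at zero. The Cauchy–Schwarz inequality gives

$$\lambda_m=\Big\{\sum_{j=0}^m(2j+1)\Big\}^{-1}=(m+1)^{-2}.$$

The optimal power (5) is therefore $1\wedge\gamma(m+1)^2$. The first obstruction is easy to see: the distribution with mass $1/4$ at zero and $3/4$ at $2/3$ has the same first two moments as $F$.

Table 1: Critical order of $n\beta^2$ for full power on a $k\times k$ block with uniform coefficients.

| Level $\gamma$ | $m^*$ | Kronecker condition assumed | Not assumed |
|---|---|---|---|
| 0.25 | 1 | $k^{-1}$ | $k^{-1}$ |
| 0.20 | 2 | $k^{-1}$ | $k^{-1/2}$ |
| 0.10 | 3 | $k^{-1}$ | $k^{-1/3}$ |
| 0.05 | 4 | $k^{-1}$ | $k^{-1/4}$ |

## 5 Discussions

Locating a block and showing that few of its elements are inactive are different tasks. For constant coefficients, the second needs $n\beta^2\gg N^{-1/2}$. A row of a square block has exactly $N^{1/2}$ elements, so the two thresholds meet for matrices and separate for tensors. Heterogeneous coefficients raise the second threshold according to (5), unless low rank makes them predictable.

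The results have limitations. Normality of the predictor is used in Lemma 2.2. The lower bound in Theorem 3.6 requires $N\le n$, although Theorem 3.4 does not. At the jump points, we show only that the optimal power lies between the adjacent values. Finally, (2) rests on Chebyshev's inequality and will be conservative for small blocks. We have not studied its numerical performance.

## Supplement

### A Finite-sample validity

**Proof of Lemma 2.2.** Gaussian conditioning gives $(\boldsymbol\Sigma^{-1}\mathbf x)_e=(\boldsymbol\Sigma^{-1})_{ee}\{X_e-\mathrm E[X_e\mid\mathbf X_{-e}]\}$. For inactive $e$, this has mean zero given $(Y,\mathbf X_{-e})$, which proves part 1.

For part 2, let $Z=\langle\mathbf u,\mathbf G\rangle$ and $Z_0=\mathbf u^T\boldsymbol\Sigma^{-1}\mathbf x$. Then $|Z|\le|Z_0|$, and $Z_0$ is centered normal with variance at most $\kappa$. This gives the variance bound. With $Z'$ an independent copy of $Z$, convexity and symmetry give

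$$\mathrm Ee^{t(Z-\mathrm EZ)}\le\mathrm E\cosh\{t(Z-Z')\}\le\mathrm E\cosh(2tZ)\le\mathrm E\cosh(2tZ_0)\le e^{2\kappa t^2}.$$

For part 3, put $\mathbf H=\mathbf B\otimes\mathbf A$. The vector $\mathrm E[\mathbf x\mid\mathbf H^T\mathbf x,Y]=\mathrm E[\mathbf x\mid\mathbf H^T\mathbf x]$ lies in $\mathrm{span}(\boldsymbol\Sigma\mathbf H)$. Thus $\mathrm{vec}(\boldsymbol\Theta)\in\mathrm{span}(\mathbf H)$, so $\boldsymbol\Theta=\mathbf A\mathbf C\mathbf B^T$ for some $\mathbf C$. ∎

By Chernoff's bound, the average $\widehat{\boldsymbol\Theta}$ of $\ell$ copies of $\mathbf G$ satisfies, for unit $\mathbf u$ and $t>0$,

$$\Pr(\langle\mathbf u,\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\rangle>t)\le\exp\{-\ell t^2/(8\kappa)\}.\tag{7}$$

**Lemma A.1.** *Let $\boldsymbol\xi^{(1)},\dots,\boldsymbol\xi^{(d)}$ be independent centered random vectors whose covariance matrices have norm at most $v$. For constants $x_{es}$ and $c_{es}$,*

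$$\mathrm{Var}\Big\{\sum_e\prod_{s=1}^d(x_{es}+c_{es}\xi_e^{(s)})\Big\}\le\sum_e\Big\{\prod_{s=1}^d(x_{es}^2+vc_{es}^2)-\prod_{s=1}^dx_{es}^2\Big\}.$$

*Proof.* Expand the sum as $\sum_{A\subseteq\{1,\dots,d\}}Z_A$, where

$$Z_A=\sum_ea_{eA}\prod_{s\in A}\xi_e^{(s)},\qquad a_{eA}=\prod_{s\in A}c_{es}\prod_{s\notin A}x_{es}.$$

The terms with $A\neq\emptyset$ are centered and uncorrelated. The covariance matrix of $(\prod_{s\in A}\xi_e^{(s)})_e$ is the entrywise product of $|A|$ covariance matrices. It is a principal submatrix of their Kronecker product, so its norm is at most $v^{|A|}$. Hence $\mathrm{Var}(Z_A)\le v^{|A|}\sum_ea_{eA}^2$. Summing over nonempty $A$ gives the claim. ∎

**Proof of Theorem 3.1.** Condition on $S$ and the certificate. Independence of the folds gives $\mathrm ET=Q$. Lemma A.1 with $d=2m$ yields

$$|S|^2\,\mathrm{Var}(T)\le\sum_e\{R_e(\Theta_e)^2-P_e(\Theta_e)^4\}\le\alpha^3\sum_eP_e(\Theta_e)^4+\sum_eD_e.$$

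Since $\sum_eP_e(\Theta_e)^4\le|S|^2Q^2$, we have

$$\mathrm{Var}(T)\le\alpha^3Q^2+\alpha\rho^2\le\alpha(\alpha Q+\rho)^2.$$

By Chebyshev's inequality, $|T-Q|\le\alpha Q+\rho$ with probability at least $1-\alpha$. Substituting in (2) gives both bounds on $\widehat\pi$. ∎

**Proof of Corollary 3.2.** Condition on $\mathcal D_0$ and $\mathcal D_1$. With probability at least $1-J\alpha$, we have $\mathrm{FDP}(S)\le\bar\pi$. On that event, $\mathrm{FDP}(S)$ times the reporting probability is at most $\gamma'$. The FDR is therefore at most $\gamma'+J\alpha=\gamma$. The nonrandomized version has a reporting probability that is no larger. ∎

**Proof of Remark 3.3.** On the stated event, $\widehat{\mathbf K}\boldsymbol\Sigma\widehat{\mathbf K}\preceq(1+\eta)\widehat{\mathbf K}$ and $\boldsymbol\Sigma^{-1}\preceq\widehat{\mathbf K}/(1-\eta)$. Both matrices thus have norm at most the new $\kappa$. The proof of Theorem 3.1 applies, with $Q$ evaluated at $\widetilde{\boldsymbol\Theta}=\widehat{\mathbf K}\,\mathrm E[h(Y)\mathbf x]$.

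Because $\|\mathrm E[h(Y)\boldsymbol\Sigma^{-1/2}\mathbf x]\|\le1$, the vectorized means satisfy $\|\widetilde{\boldsymbol\Theta}-\boldsymbol\Theta\|\le\eta\sqrt\kappa$. Also, $P_e(t)^2\ge1-2|t|\sum_s|c_{es}|$ for all $t$. Sum this over the inactive $e\in S$ at $t=\widetilde\Theta_e$. The Cauchy–Schwarz inequality bounds $\mathrm{FDP}(S)$ by $Q$ plus (3), which proves validity.

In the matrix normal case, let $\widehat{\mathbf U}=\sum_i\mathbf X_i\mathbf X_i^T$ and $\widehat{\mathbf V}=\sum_i\mathbf X_i^T\mathbf X_i$, with sums over $\mathcal D_0$. Take

$$\widehat{\mathbf K}^{-1}=\widehat{\mathbf V}\otimes\widehat{\mathbf U}\big/(|\mathcal D_0|\,\mathrm{tr}\,\widehat{\mathbf U}).$$

Each quadratic form of $\widehat{\mathbf U}$, divided by its mean, is a weighted average of independent $\chi_1^2$ variables with weights $O(1/(nq))$. Bernstein's inequality on a net of size $9^p$, after whitening, gives relative operator error $O(\sqrt{p/(nq)})$ with probability at least $1-2e^{-p}$. The same argument applies to $\widehat{\mathbf V}$, so $\eta=O(n^{-1/2})$.

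Under the conditions of Theorem 3.4 with $m\ge1$,

$$N^{-1}\sum_e|(\widetilde\Theta_e-\Theta_e)/\beta|^{2m}=O\{N^{-1}(n\beta^2)^{-m}\}\to0.$$

The limiting moments are therefore unchanged. For the certificate used in the next proof, (3) is $O_P\{(Nn\beta^2)^{-1/2}\}=o_P(1)$. ∎

### B Optimal power

**Proof of Theorem 3.4.** The claim is trivial if $\lambda_m(F)=1$. We may therefore assume $m\ge1$ and $\sigma^2=\int t^2dF>0$. Lemma A.1 with $d=2$ gives

$$\mathrm{Var}(\widehat\sigma^2/\beta^2)\le CN^{-1}\{(n\beta^2)^{-1}+(n\beta^2)^{-2}\}\to0,$$

since $2\omega<1$. Hence $\widehat\sigma/\beta\to\sigma$ in probability.

Fix $\varepsilon>0$ and choose an admissible $P$ with $\int P^2dF<\lambda_m(F)+\varepsilon$. Factor it as $\prod_{s=1}^m(1-z_st)$, with complex and possibly zero $z_s$. Replacing $z_s$ by its real part does not increase $|P(t)|$ for real $t$. By continuity, there are nonzero rationals $b_s$ with

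$$\int\prod_{s=1}^m(1-b_st/\sigma)^2\,dF(t)<\lambda_m(F)+\varepsilon.$$

This sequence is among the first $J$ for large $N$. By the moment assumption, its $Q$ converges in probability to the displayed integral.

It remains to bound $\rho$ for this certificate. Put $\nu=v/\widehat\sigma^2=O_P\{(n\beta^2)^{-1}\}$ and $y=1+t^2/\widehat\sigma^2$. With constants depending only on $(b_s)$,

$$R_e(t)^2-P_e(t)^4\le C\sum_{j=1}^{2m}\nu^jy^{2m-j},\qquad y^{2m}\le C\{1+P_e(t)^4\}.$$

The second inequality uses $b_s\ne0$. For $0<u\le1$, considering the cases $\nu\le uy$ and $\nu>uy$ shows that

$$\nu^jy^{2m-j}\le uy^{2m}+(\nu/u)^{2m}.$$

Taking $u$ to be a small multiple of $\alpha^3$ gives $D_e\le\alpha^3+C(\nu/\alpha^3)^{2m}$. Since $1/\alpha=O(\log^2N)$, we obtain $\rho^2=O_P(N^{2m\omega-1+o(1)})=o_P(1)$. Apply Theorem 3.1, noting that $\alpha\to0$ and $\varepsilon$ is arbitrary. ∎

The next lemma is a form of the classical maximal-mass property.

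**Lemma B.1.** *Let $F$ have compact support and no atom at zero. If $0<\delta<\lambda_m(F)$, there is a finitely supported distribution $F'$ with $F'(\{0\})\ge\delta$ and the same moments as $F$ up to order $2m+1$.*

*Proof.* Since $\lambda_m(F)>0$, the support of $F$ has more than $m$ points. Otherwise an admissible polynomial would vanish on it. Define $\mathcal L(P)=\int P\,dF-\delta P(0)$. For nonzero $P$ of degree at most $m$,

$$\mathcal L(P^2)\ge\{1-\delta/\lambda_m(F)\}\int P^2dF>0.$$

Thus $\langle P_1,P_2\rangle=\mathcal L(P_1P_2)$ is an inner product on these polynomials. Define a self-adjoint operator $A$ on this space by $\langle AP_1,P_2\rangle=\mathcal L(tP_1P_2)$. Then $A^j1=t^j$ for $j\le m$, and so $\langle A^j1,1\rangle=\mathcal L(t^j)$ for $j\le2m+1$. The spectral measure of $A$ at the vector $1$ is positive, finitely supported and has these moments. Adding mass $\delta$ at zero gives $F'$. ∎

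**Proof of Theorem 3.5.** Fix $0<\delta<\lambda_m(F)$ and take $F'$ from Lemma B.1. Let $[-C_0,C_0]$ contain both supports. Write $\boldsymbol\theta\in\mathbb R^K$ for the group values, and set $\mu=3\beta(nL\|\boldsymbol\Sigma\|)^{1/2}$. By assumption, $K\mu^{4m+4}\to0$.

*Step 1: reduction to a sequence model.* Let $\mathbf Z$ be the $n\times K$ matrix of group sums of the predictors. Its rows are independent and Gaussian, with covariance of norm at most $L\|\boldsymbol\Sigma\|$. A standard Gaussian $n\times K$ matrix has norm at most $\sqrt n+\sqrt K+t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin 2012, Corollary 5.35). Hence $\mathbf A=\beta\mathbf Z/\mu$ satisfies $\|\mathbf A\|\le1$ with probability at least $1-2e^{-n/2}$.

Given $\mathbf z\sim N(\mu\boldsymbol\theta,\mathbf I_K)$, draw the predictors independently. When $\|\mathbf A\|\le1$, generate responses

$$\mathbf Y^*=\mathbf A\mathbf z+(\mathbf I-\mathbf A\mathbf A^T)^{1/2}\boldsymbol\xi,$$

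with independent $\boldsymbol\xi\sim N(\mathbf 0,\mathbf I_n)$. Otherwise set $\mathbf Y^*=\mathbf 0$. In the first case, the law of $\mathbf Y^*$ given $\boldsymbol\theta$ and the predictors is $N(\beta\mathbf Z\boldsymbol\theta,\mathbf I_n)$. For every $\boldsymbol\theta$, the synthetic data are thus within $2e^{-n/2}$ of model (4) in total variation.

Let $S^*$ be the output of the rule on the synthetic data. Its FDR is at most $\gamma+o(1)$ uniformly in $\boldsymbol\theta$, and it is independent of $\boldsymbol\theta$ given $\mathbf z$.

*Step 2: the two priors are indistinguishable.* Let $g$ and $g'$ be the densities of one coordinate of $\mathbf z$ under $F$ and $F'$. Eventually $\mu C_0\le1$, so $g(z)\ge\phi(z)e^{-|z|-1/2}$. Expand $\phi(z-\mu\theta)$ in $\mu\theta$ to order $2m+1$. The polynomial terms cancel between the two priors, and the Taylor remainder gives

$$|g(z)-g'(z)|\le C\mu^{2m+2}(1+|z|)^{2m+2}e^{|z|}\phi(z).$$

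Consequently,

$$\int(\sqrt g-\sqrt{g'})^2\le\int(g-g')^2/g\le C\mu^{4m+4}.$$

Squared Hellinger distance is subadditive over products. The two laws of $\mathbf z$ therefore have total variation distance at most $(CK\mu^{4m+4})^{1/2}\to0$.

*Step 3: discoveries under $F'$.* For every group $i$, Bayes' formula gives

$$\Pr\nolimits_{F'}(\theta_i=0\mid\mathbf z)\ge\frac{\delta\phi(z_i)}{g'(z_i)}\ge\delta\exp(-\mu C_0\|\mathbf z\|_\infty).$$

Elements with zero coefficient are inactive, as are all elements outside $\mathcal B$. Thus

$$\gamma+o(1)\ge\mathrm E_{F'}[\mathrm{FDP}(S^*)]\ge\delta\,\mathrm E_{F'}\big[e^{-\mu C_0\|\mathbf z\|_\infty}\mathbb 1(S^*\ne\emptyset)\big].$$

Since $\mu=o(K^{-1/(4m+4)})$ and $\|\mathbf z\|_\infty=O_P(\sqrt{\log K})$, the exponential tends to one in $L^1$. Hence $\Pr_{F'}(S^*\ne\emptyset)\le\gamma/\delta+o(1)$. Steps 1 and 2 transfer this bound to $\Pr_F(\widehat S\ne\emptyset)$. Let $\delta\uparrow\lambda_m(F)$.

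Finally, when $L=1$, the law of large numbers gives $\mathrm{FDP}(\mathcal B)\ge\delta-o_P(1)$ under $F'$. Take $\delta>\lambda_m(F)-\varepsilon$. By its coverage property, the confidence bound exceeds $\lambda_m(F)-\varepsilon$ with probability at least $1-\alpha-o(1)$ under $F'$. Steps 1 and 2 transfer this to $F$. ∎

**Proof of Theorem 3.6.** Given the coefficients, $(Y,\mathbf x)$ is Gaussian with $\mathrm{Var}(Y)=1+O(N\beta^2)\to1$. Therefore, on $\mathcal B$,

$$\Theta_e=c_n\beta\theta_e,\qquad c_n=\{2/(\pi\,\mathrm{Var}(Y))\}^{1/2}\to\sqrt{2/\pi},$$

and $\Theta_e=0$ elsewhere.

Under any link, (7) and a union bound show that all $Mp$ slice sums are within $t_0$ of their means with probability at least $1-2M/p$. On this event, every retained slice contains an active element. Under the Kronecker condition the proposal then has no false discoveries, which proves the FDR bound.

By Hoeffding's inequality, the averages of $\theta_e$ over the $Mk$ slices of $\mathcal B$ converge uniformly in probability to the nonzero mean of $F$. Each active slice sum thus has mean of order $\beta k^{M-1}$ in absolute value. Moreover,

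$$(\beta k^{M-1}/t_0)^2=k^{M-1-M\omega+o(1)}\to\infty.$$

This proves part 1.

For part 2, note that $2m\omega<1<2(m+1)\omega$. If $\lambda_m(F)>0$, Theorem 3.5 with $K=N$ and $L=1$ bounds the power by (5). Otherwise the bound is trivial.

Conversely, the proposal equals $\mathcal B$ with probability tending to one, and the empirical moments of the coefficients converge in probability. Apply Theorem 3.4 with scale $\beta\sqrt{2/\pi}$, conditionally on the coefficients along almost surely convergent subsequences. This gives $\bar\pi\le\lambda_m(F)+o_P(1)$. Since $\gamma'\to\gamma$, the reporting probability is at least (5) minus $o_P(1)$. ∎

### C Low-rank signals

**Proof of Theorem 3.8.** Put $d=k_1+k_2$, and let $\boldsymbol\Delta$ be the error of the average of $\mathbf G_S$ over $\mathcal D_1$. Take $1/4$-nets of the two unit spheres, with at most $9^d$ pairs in total. Then $\|\boldsymbol\Delta\|$ is at most twice the maximum of $\mathbf u_1^T\boldsymbol\Delta\mathbf u_2$ over these pairs. By (7),

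$$\Pr(\|\boldsymbol\Delta\|>\tau)\le9^de^{-25d/8}\le e^{-k}.$$

Suppose $\|\boldsymbol\Delta\|\le\tau$. Weyl's inequality gives $\mathrm{rank}(\mathbf W)\le r$, and the triangle inequality gives $\|\mathbf W-\boldsymbol\Theta_S\|\le2\tau$. Hence $\|\mathbf W-\boldsymbol\Theta_S\|_F^2\le8r\tau^2$.

If $|W_e|\ge\beta_0$, then $P_e(\Theta_e)^2\le(W_e-\Theta_e)^2/\beta_0^2$. If $|W_e|<\beta_0$, then $P_e=1$, and the same inequality holds whenever $|\Theta_e|\ge2\beta_0$. Using $d/|S|\le2/k$, we obtain

$$Q\le\frac{\#\{e\in S:|\Theta_e|<2\beta_0\}}{|S|}+\frac{1600\,\kappa r}{n'\beta_0^2k}.$$

For degree one, maximizing a quadratic in $P_e(t)^2$ gives $D_e=(vc_{e1}^2)^2(1+\alpha^{-3})$. Since $v\le3\kappa/n'$, $|c_{e1}|\le1/\beta_0$ and $|S|\ge k^2$,

$$\rho\le\frac{3\sqrt2\,\kappa}{\alpha^2n'\beta_0^2k}.$$

Theorem 3.1, applied conditionally on $\mathcal D_1$, completes the proof. ∎

**Proof of Corollary 3.9.** Divide the $k$ columns into at most $r$ sets, each of size at most $L=\lceil k/r\rceil\le2k/r$. Let each group be one row crossed with one of these sets. Draw the group values from the uniform distribution $F$ on $[1,2]$. The coefficient matrix has at most $r$ distinct columns, and $k\le K\le k^2$. With $m=\lceil1/\varepsilon\rceil$,

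$$K(nL\beta^2)^{2m+2}\le k^2(2k^{-\varepsilon})^{2m+2}\to0.$$

Since $F$ has infinite support, $\lambda_m(F)>0$. Theorem 3.5 applies with $\gamma_0=\lambda_m(F)$. ∎
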